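# Fault Tolerant Satisfiability Has No Dichotomy Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta(r,s)$-model, or supermodel, of a Boolean formula is a satisfying assignment in which any $r$ or fewer bit flips can be repaired by at most $s$ further flips. Roy (2006) studied these models for the classes in Schaefer's dichotomy theorem and found polynomial time cases and NP-complete cases. We show that, unless P = NP, no such dichotomy holds over all finite Boolean constraint languages. For all fixed $r\ge1$ and $s\ge2$, every problem in NP is polynomial time Turing equivalent to deciding whether a formula over some finite language has a $\delta(r,s)$-model. For all fixed $r,s\ge1$, including one break and one repair, if P ≠ NP then some finite languages have intermediate complexity, and it is undecidable which languages are tractable. All our languages are 0-valid, so their ordinary satisfiability problems are trivial.

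## 1. Introduction

A solution to a scheduling or allocation problem is more useful if a small failure can be answered by a small adjustment. Ginsberg, Parkes, and Roy (1998) formalized this for Boolean formulas, and Hebrard, Hnich, and Walsh (2004) carried the idea over to constraint programming. In the terminology of Roy (2006), a satisfying assignment is a $\delta(r,s)$-*model* if every *break* of at most $r$ bits has a *repair* of at most $s$ other bits. A $\delta$-model is a $\delta(1,1)$-model.

Which kinds of constraints make fault tolerance tractable? For ordinary satisfiability, Schaefer (1978) proved that every finite language of Boolean relations gives a problem in P or an NP-complete problem, with a simple test to tell which. Roy (2006) examined Schaefer's six tractable classes. He gave polynomial time algorithms for $\delta$-models of 2-SAT formulas and $\delta(r,s)$-models of affine formulas. He proved NP-completeness for $\delta(1,s)$-models of Horn, dual-Horn, 0-valid and 1-valid formulas, and of 2-SAT formulas when $s\ge2$.

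The natural goal is a fault tolerant version of Schaefer's theorem: a classification of the problem $\delta(r,s)$-SAT$(\Gamma)$ for every finite language $\Gamma$. Such classifications exist for many variants of Boolean satisfiability (Creignou, Khanna, & Sudan, 2001), including a notion of robustness based on extending partial assignments (Ham, 2016). They also exist for constraint satisfaction over every finite domain (Bulatov, 2017; Zhuk, 2020).

We show that this goal cannot be reached unless P = NP. For all fixed $r,s\ge1$ we prove the following, where equivalence is under polynomial time Turing reductions.

- If $s\ge2$, every problem in NP is equivalent to $\delta(r,s)$-SAT$(\Gamma)$ for some finite $\Gamma$ (Theorem 5.2).
- For every $s$, the same holds for each hereditary restriction of bounded-occurrence 3-SAT, as defined in Section 2 (Theorem 5.3).
- If P ≠ NP, some problems $\delta(r,s)$-SAT$(\Gamma)$ are neither in P nor NP-complete, and infinitely many of these are pairwise inequivalent (Corollary 5.4).
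- If P ≠ NP, neither the tractable languages nor the NP-complete languages can be recursively enumerated (Corollary 5.5).

The closest earlier result is due to Feder and Vardi (1998). They showed that every problem in NP is equivalent to one definable in monotone monadic SNP with inequality. Barsukov and Madelaine (2023) give a detailed proof, and Kun and Nešetřil (2008) give a combinatorial form. From Feder and Vardi we borrow the idea of using Horn rules to mark the part of an input that is a correct computation grid. The diagonalization is that of Ladner (1975), which Jonsson, Lagerkvist, and Nordh (2015) adapted to Boolean abduction over infinite languages.

The argument of Feder and Vardi uses inequality to forbid a grid point from having two different successors. Our formulas are just conjunctions of Boolean constraints. We show that two repairs can enforce unique successors. With one repair, we enforce uniqueness only where a stored bit remains free to take both values, and elsewhere an input may be glued together arbitrarily. We therefore replace the grid by a three-dimensional structure whose free part is always coherent.

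**Remark.** Our relations have large arity and are built for the purpose. The results concern classifications that cover all finite languages, or all 0-valid ones. Narrower families may still have a dichotomy.

*Organization of the paper:* Section 2 fixes notation. Section 3 analyzes an auxiliary problem on networks. Section 4 relates it to $\delta(r,s)$-models. Section 5 derives the main theorems, and Section 6 lists open questions.

## 2. Definitions and Notations

We write $[n]=\{1,\dots,n\}$. A *language* $\Gamma$ is a finite set of Boolean relations. It is *0-valid* if each relation contains the all-zero tuple. A $\Gamma$-*formula* is a conjunction of constraints $R(v_1,\dots,v_k)$ with $R\in\Gamma$. A variable may occupy several positions of a constraint. For an assignment or tuple $X$, we let $\delta_S(X)$ be $X$ with the bits in $S$ flipped.

**Definition 2.1.** A model $X$ is a $\delta(r,s)$-*model* if every set $B$ of at most $r$ variables lies in a set $S$ such that $|S|\le|B|+s$ and $\delta_S(X)$ is a model.

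**Problem** ($\delta(r,s)$-SAT$(\Gamma)$).
*Instance:* A $\Gamma$-formula $\psi$.
*Question:* Does $\psi$ have a $\delta(r,s)$-model?

Since $r$, $s$ and $\Gamma$ are fixed, this problem is in NP. Two problems are *equivalent* if each is polynomial time Turing reducible to the other.

A CNF formula is *sparse* if each clause has one, two or three literals on distinct variables, and each variable occurs in at most three clauses. Satisfiability of sparse formulas is NP-complete (Tovey, 1984). A *part* of a formula is obtained by deleting clauses and deleting literals from clauses, without leaving an empty clause. We write formulas as strings, with optional trailing blanks, so that a part never needs a longer string.

**Definition 2.2.** A polynomial time decidable set $\mathcal C$ of such strings is *hereditary* if, with each sparse formula, it contains all its parts padded to the same length. The set of satisfiable members of $\mathcal C$ is $\mathcal C$-SAT.

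We use the following statement, which is what the proof of Theorem 1 of Ladner (1975) establishes.

**Theorem 2.1** (Ladner, 1975). *Let $L$ be decidable and not in P. There is a set $\Lambda$ of integers, decidable in polynomial time from unary input, such that $L'=\{w\in L:|w|\in\Lambda\}$ is not in P and $L$ is not polynomial time Turing reducible to $L'$.*

**Assumptions:** In Sections 3 and 4 we fix $r,s\ge1$ and a polynomial time map $w\mapsto\phi_w$ from strings to sparse formulas. The variables of $\phi_w$ are among $x_1,\dots,x_{\nu(w)}$, where $\nu(w)>|w|$ is a polynomial in $|w|$. All finite objects below can be computed from a machine for this map and its time bound.

## 3. Complexity of Solving Networks

We represent $\phi_w$ on a cube $[n]^3$. The cell $(i,j,k)$ stores the value of $x_i$. Each variable thus occupies an $n\times n$ sheet, which also holds a certificate for the clauses containing it.

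### 3.1 Labels, Windows and Networks

Let $\rho_w(i,j,k)$ be the set of sign vectors $\varepsilon\in\{+,-\}^3$ for which the set of literals $\{\varepsilon_1x_i,\varepsilon_2x_j,\varepsilon_3x_k\}$ is a clause of $\phi_w$. For $n\ge\nu(w)$, the *data* of $(i,j,k)\in[n]^3$ consist of:

- the set $\rho_w(i,j,k)$;
- the $k$-th letter of $w$, or an end symbol if $k>|w|$;
- seven truth values, or *flags*: $\langle j{=}1\rangle$, $\langle j{=}n\rangle$, $\langle k{=}1\rangle$, $\langle k{=}n\rangle$, $\langle i{=}j\rangle$, $\langle i{=}k\rangle$, $\langle j{=}k\rangle$.

In an array, $j$ indexes rows and $k$ indexes columns.

**Lemma 3.1.** *There is a finite set of labels, each displaying data, and a set of legal $2\times2$ blocks of labels, with these properties.*

*(i) From $w$ one can compute in polynomial time an $n>\nu(w)$ and, for each $i\in[n]$, an $n\times n$ array with legal blocks whose entry $(j,k)$ displays the data of $(i,j,k)$.*

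*(ii) Suppose an array with at least two rows and columns has only legal blocks, its first entry is flagged $\langle j{=}1\rangle,\langle k{=}1\rangle$, and its last entry is flagged $\langle j{=}n\rangle,\langle k{=}n\rangle$. Then it is square, of some side $n$, and there are $w$ with $\nu(w)\le n$ and $i\in[n]$ such that each entry $(j,k)$ displays the data of $(i,j,k)$.*

*Proof.* This is the usual tableau construction. The *record* of an index $l$ says whether $l$ is first, whether it is last, and how it compares with $i$. If $l\le\nu(w)$, the record also has a *token*. The token holds the $l$-th letter and, for each of the at most three clauses containing $x_i$, its size and the signs with which $x_i$ and $x_l$ occur in it, if at all.

The label at $(j,k)$ holds the records of $j$ and $k$, the comparison of $j$ with $k$, and a tableau symbol. The first three items determine the data. The legal blocks enforce the following local conditions.

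- Row records are constant along rows, and column records along columns. A first index has no predecessor and a last index has no successor.
- The comparisons of $j$ with $k$ in a block form a pattern that occurs in a true comparison table. Equality holds at both flagged corners, and the two records agree wherever it holds.
- The comparisons with $i$ consist of some $<$ signs, one $=$ sign, and then $>$ signs. The records with tokens form a prefix.
- Successive rows hold successive configurations of a one-tape machine that starts on this prefix and has accepted by the last row. Three adjacent tape squares are kept in each tableau symbol, so $2\times2$ blocks suffice.

The machine checks, in polynomial time, that the prefix has length $\nu(w)$ and has the correct tokens for the word $w$ it spells and the index $i$. If $i$ lies beyond the prefix, the tokens must list no clauses. This gives (ii). For (i), take $n$ larger than $\nu(w)$ and the running time. ∎

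Join distinct cells of $[n]^3$ by *arrows* of six *directions*. Four of them, $j^\pm$ and $k^\pm$, change the second or third coordinate by one. The other two are
$$\sigma(i,j,k)=(j,i,k),\qquad \tau(i,j,k)=(i,k,j).$$
Arrows of directions other than $\sigma$ are *flat*. They preserve the first coordinate. The reverse of every arrow is an arrow.

A *square* consists of the four cells $p_{\alpha\beta}=(i,j+\alpha,k+\beta)$ with $\alpha,\beta\in\{0,1\}$.

**Definition 3.1.** A *window* is the subgraph induced on all coordinate permutations of the cells of a distinguished square, together with a labelling such that:

- the flags of each cell are correct for its coordinates, and the square is a legal block;
- $p$ and $\sigma p$ display the same letter;
- the displayed sets $\rho(\sigma p)$ and $\rho(\tau p)$ arise from $\rho(p)$ by the corresponding exchange of coordinates.

We then forget the coordinates. There are finitely many windows up to isomorphism, and all arise for $n$ below an absolute constant.

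Each cell $p$ has six Boolean *values*: a *bit* $b(p)$ and *marks* $m_0(p),\dots,m_4(p)$. A window imposes the following *rules*.

**(F1)** The mark $m_0$ holds everywhere. The ends of each flat arrow agree on $b$, $m_2$ and $m_4$.

**(F2)** The mark $m_1$ holds at cells of the square flagged $\langle j{=}1\rangle$ or $\langle k{=}1\rangle$, and
$$m_1(p_{00})\wedge m_1(p_{01})\wedge m_1(p_{10})\to m_1(p_{11}).$$
If $p_{11}$ is flagged $\langle j{=}n\rangle$ and $\langle k{=}n\rangle$, then $m_1(p_{11})\to m_2(p_{11})$.

**(F3)** If $p_{00}$ is flagged $\langle j{=}1\rangle$, then $m_2(\sigma p_{00})\to m_3(p_{00})$. In every window,
$$m_3(p_{00})\wedge m_2(\sigma p_{10})\to m_3(p_{10}).$$
If $p_{10}$ is flagged $\langle j{=}n\rangle$, then $m_2(p_{10})\wedge m_3(p_{10})\to m_4(p_{10})$.

**(F4)** For $p$ in the square and $\varepsilon\in\rho(p)$: if $m_4$ holds at $p$, $\sigma p$ and $\sigma\tau p$, then
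$$\varepsilon_1b(p)\vee\varepsilon_2b(\sigma p)\vee\varepsilon_3b(\sigma\tau p).$$

Informally, $m_2$ says that a sheet is complete, and $m_4$ says that the sheets crossing it are complete too. The mark $m_0$ is needed only to make our languages 0-valid.

**Definition 3.2.** A *network* consists of a finite set of labelled cells and a set of *placements*, which are injective label-preserving maps from windows to cells. Its arrows are the images of the arrows of the placed windows. Some cells may be *pinned* to a bit value. There may also be *side conditions* of the form $m_\ell(u)=0$, or of the form $m_\ell(u)=m_\ell(v)$ with $u$ and $v$ both pinned. We require:

**(U)** An arrow between two unpinned cells is the only arrow of its direction leaving its tail.

A *solution* gives values to the cells that obey the pins, the side conditions and the rules of all placements. A network is *plain* if it has no pins and no side conditions.

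Let $\mathcal N_w$ be the plain network on $[n]^3$, labelled by Lemma 3.1(i), with one placement for each square.

**Lemma 3.2.** *$\mathcal N_w$ has a solution iff $\phi_w$ is satisfiable.*

*Proof.* Rules (F1)–(F3) force $m_4$ everywhere, and they allow all marks to be 1. By (F1), the bit at $(i,j,k)$ depends only on $i$. Rule (F4) then states exactly the clauses of $\phi_w$. ∎

### 3.2 Solving an Arbitrary Network

Fix a network. The conditions on marks in (F1)–(F3), together with the equality side conditions, are definite Horn clauses. From now on the marks have their *least* solution.

A *class* is a connected component under flat arrows. It is *free* if it contains no pinned cell. A free class is *complete* if $m_2$ holds on it. Marks in a free class can be derived only by (F1)–(F3).

In this subsection, a cell flagged $\langle i{=}j\rangle$ is regarded as having a $\sigma$-arrow to itself, and a cell flagged $\langle j{=}k\rangle$ a $\tau$-arrow to itself. This preserves (U), since flags are correct in every window.

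**Lemma 3.3.** *For each complete class $K$ there are a word $w$, integers $i\le n$ and a bijection $h:[n]^2\to K$ with these properties: $h(j,k)$ displays the data of $(i,j,k)$, each $2\times2$ block of $h$ is the square of a placement, and $\tau h(j,k)=h(k,j)$.*

*Proof.* By (U), flat arrows are unique in $K$. The first derivation of $m_2$ in $K$ occurs at a cell $c$ that has $m_1$ and is flagged $\langle j{=}n\rangle,\langle k{=}n\rangle$.

Call a cell *inner* if it is flagged neither $\langle j{=}1\rangle$ nor $\langle k{=}1\rangle$. The cell $c$ is inner. Every inner cell of $K$ with $m_1$ is the corner $p_{11}$ of a placed square whose other cells received $m_1$ earlier. So following $j^-$ from $c$ reaches the flag $\langle j{=}1\rangle$, and following $k^-$ reaches the flag $\langle k{=}1\rangle$.

Take these two paths as the last column and last row of an array, and fill in the rest backwards. Once $h(j+1,k+1)$, $h(j,k+1)$ and $h(j+1,k)$ are known, the first is inner and has $m_1$. By (U), its placed square contains the other two. Let $h(j,k)$ be the fourth cell. It has $m_1$, and it inherits $\langle j{=}1\rangle$ from its row and $\langle k{=}1\rangle$ from its column. Thus the construction continues until the array is full, and Lemma 3.1(ii) supplies $w$, $n$ and $i$.

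The map $h$ is injective, because the numbers of $j^-$ and $k^-$ steps from a cell to the border determine its coordinates.

In a window, $\tau$ exchanges the directions $j^\pm$ and $k^\pm$. Starting from $\tau h(1,1)=h(1,1)$, induction along placed squares gives $\tau h(j,k)=h(k,j)$.

By (U) and the border flags, we have now found every flat arrow leaving the image of $h$. Hence the image is all of $K$. ∎

We call $w$ and $i$ the *word* and *index* of $K$. Both can be read from the labels.

Suppose a $\sigma$-arrow leads from $h(j,k)$ into a free class $K'$. By (U), it is the only $\sigma$-arrow from $h(j,k)$. In a placed square containing $h(j,k)$ and $h(j,k\pm1)$, the $\sigma$-images of these cells are joined by a $k^\pm$-arrow. By induction, all $\sigma$-arrows from row $j$ are unique and lead into $K'$. We then write $N_j(K)=K'$. If no $\sigma$-arrow from row $j$ enters a free class, $N_j(K)$ is undefined. Note that $N_i(K)=K$.

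**Lemma 3.4.** *Let $K$ be a free class on which $m_4$ holds. Then $K$ is complete. Whenever $K'=N_j(K)$ is defined, it is complete, it has index $j$ and the same word as $K$, and the partial functions $k\mapsto N_k(K)$ and $k\mapsto N_k(K')$ coincide.*

*Proof.* The first derivation of $m_4$ in $K$ uses $m_2$, so $K$ is complete. It also uses $m_3$ at a cell of the last row. Trace the derivation of $m_3$ back along that cell's column. In each row it uses $m_2$ at the head of a $\sigma$-arrow. Hence every defined $N_j(K)$ is complete.

Let $h$ and $h'$ describe $K$ and $K'$, and let $i$ be the index of $K$. The cells $\sigma h(j,1),\dots,\sigma h(j,n)$ form a $k^+$-path from the flag $\langle k{=}1\rangle$ to the flag $\langle k{=}n\rangle$. So they form a whole row of $K'$. As $\sigma$ preserves letters, the words agree. As $\sigma$ exchanges the flags $\langle i{=}k\rangle$ and $\langle j{=}k\rangle$, the index of $K'$ is $j$ and $\sigma h(j,k)=h'(i,k)$.

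Now take a placement whose square contains $p=h(j,k)$. In it, $\tau p=h(k,j)$ and $\tau\sigma p=h'(k,i)$. The $\sigma$-images of these two cells are
$$\sigma\tau p\qquad\text{and}\qquad\sigma\tau\sigma p=\tau(\sigma\tau p).$$
They lie in one class, because $\tau$ is flat. If that class is free, it equals both $N_k(K)$ and $N_k(K')$. Otherwise both are undefined. ∎

**Theorem 3.5.** *Given a network, a polynomial time algorithm either correctly reports that it has no solution, or lists pairs $(w,\chi)$, with $\chi$ a part of $\phi_w$, such that the network has a solution iff every listed $\chi$ is satisfiable. If the network is plain, then $\chi=\phi_w$ in every pair.*

*Proof.* Compute the least marks, and reject if a condition $m_\ell(u)=0$ fails. Marks occur in (F4) only as premises, so the least marks are the best choice.

By (F1), each class has a single bit. Reject if a class has conflicting pins. Otherwise each class that is not free has a constant bit. It remains to satisfy the *active* clauses of (F4), those whose premises hold. Active clauses that involve no free class are checked directly.

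For a free class $K$ with $m_4$, call the set of defined $N_j(K)$ its *group*. By Lemma 3.4, each member determines the group. So distinct groups are disjoint, and each group has one word $w$ and one partial function $N$.

Consider an active clause in which one of the three cells, $q$, lies in a free class $K$. Then $K$ has $m_4$. By the symmetry of $\rho$ in a window and the flatness of $\tau$, the clause can be written as
$$\varepsilon_1b(q)\vee\varepsilon_2b(\sigma q)\vee\varepsilon_3b(\sigma\tau q),\qquad\varepsilon\in\rho(q).$$
Let $K$ have index $i$ and let $q=h(j,k)$. This is the clause $\{\varepsilon_1x_i,\varepsilon_2x_j,\varepsilon_3x_k\}$ of $\phi_w$, with each occurrence of $x_l$ replaced by the bit of $N_l(K)$ if that is defined, and by a constant otherwise.

So the clause involves only one group. It is either satisfied by a constant or reduces to its literals with $N_l(K)$ defined. The remaining clauses of each group therefore form a part $\chi$ of $\phi_w$, and different groups have disjoint variables. We list one pair for each group.

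In a plain network, all classes are free and every $N_j(K)$ is defined. All $n$ members of a group are complete, so (F3), applied in their placed squares, gives each of them $m_4$. Every clause of $\phi_w$ is then active. ∎

## 4. Finding $\delta$-models for Window Relations

We now turn each window into a Boolean relation. The main task is to show that *every* formula over these relations either can be rejected or describes a network.

### 4.1 The Relations

Put $M=3(r+s)+1$ and fix a window. The positions of its relation are *hubs*, *anchors* and *ports*.

Each cell has $M$ hubs, called *copies*, for each of its six values. For each direction it also has an *exit* of $\max(1,s-1)$ hubs and an *entrance* of one hub. An arrow $u\to v$ *uses* the exit of $u$ and the entrance of $v$ in its direction. The hubs of every cell are indexed by the same ordered set $H$.

A *core* is a set of $s$ hubs of one cell. Its *name* consists of the label of the cell and the corresponding subset of $H$. Assign distinct positive multiples of $2|H|$ to the names, and give each core that many anchors of its own. A *petal* is a core together with one of its anchors.

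We next specify the *allowed* sets of positions. The empty set and all petals are allowed. The others depend on $s$.

*Case $s\ge2$.* Each arrow has a port. Its *arrow set*, made of this port and the exit and entrance it uses, is allowed. Each unused exit or entrance is also allowed.

*Case $s=1$.* A *link* $(a;z_0,z_1)$ consists of a port $a$ of its own and two hubs, its *ends*. It is *owned* by a cell. The pair $\{a,z_\beta\}$ is allowed exactly when the owner has bit $\beta$.

- Any two hubs of a cell, in the order of $H$, are the ends of two *internal* links owned by that cell.
- Each arrow $u\to v$ has a link owned by $u$, whose ends $z_0,z_1$ are the exit and entrance it uses.
- Each unused exit or entrance $z$ has a *loose* port $a$, for which $\{a\}$ and $\{a,z\}$ are allowed.

So a hub has fewer than $2|H|$ ports, at most one of which is not internal. No single hub is an allowed set.

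In both cases, an allowed set has at most $s$ hubs and at most one other position. Call it *full* if it has $s+1$ elements.

Each assignment of values obeying the rules of the window gives a tuple, called a *center*, in which the copies carry those values and all other positions are 0. The relation of the window is
$$\{\mathbf 0\}\cup\{\delta_A(c): c\text{ is a center and }A\text{ is allowed for the bits of }c\}.$$
Let $\Gamma_1$ be the set of these relations. It is 0-valid.

In a formula without repeated variables inside a constraint, the *trace* of a set of variables on a constraint is the set of positions they occupy. Given the bits, a set is *good* if all its traces are allowed.

**Lemma 4.1.** *An assignment $X$ is a $\delta(1,s)$-model of a $\Gamma_1$-formula iff:*

*(C1) no constraint repeats a variable;*

*(C2) $X$ restricts to a center on every constraint;*

*(C3) every variable lies in a good set of size at most $s+1$.*

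*Proof.* The conditions clearly suffice. For necessity, temporarily regard $\mathbf 0$ as a center for which only $\emptyset$ is allowed. Because of $m_0$, any two centers differ on all $M$ copies of some value.

Let $X$ restrict to $\delta_{A_0}(c)$ on a constraint. Take a core $T$ and an anchor $a\notin A_0$ of $T$. Breaking the variable at $a$ and repairing must give a tuple $\delta_{T\cup\{a\}}(c')$ with $c'\ne\mathbf0$. If $T$ contains one copy of a value and omits another, this tuple differs at those two positions. Hence the $M$ copies of a value carry distinct variables.

A change of center would therefore flip at least $M-2s>s+1$ variables. So a break and its repair never change the center, and $c\ne\mathbf0$.

Call $A$ *reached* if $A=A_0$ or if some break and repair gives $\delta_A(c)$. All petals with anchor outside $A_0$ are reached. Suppose two positions carry the same variable. Some reached petal avoids both, so $c$ agrees on them, and every reached set contains both or neither. If one is a hub, a reached petal separates them. If neither is a hub, some reached set contains the first, since its variable can be broken, and no allowed set contains both. This proves (C1).

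Passing to a reached petal disjoint from $A_0$ flips $s+1+|A_0|$ variables. Thus $A_0=\emptyset$, which proves (C2). Since centers never change, (C3) follows. ∎

**Lemma 4.2.** *From $w$ one can compute in polynomial time a $\Gamma_1$-formula that has a $\delta(1,s)$-model iff $\phi_w$ is satisfiable.*

*Proof.* Create variables for the hubs, anchors and ports of the whole network $\mathcal N_w$, exactly as for a window. Impose one constraint for each placement. When $s=1$ and just one end of an arrow lies in a placement, the port of that arrow fills the corresponding loose position.

Windows are induced subgraphs. So (C1) holds, and all petals and arrow sets are good. When $s=1$, the pair selected by the owner of each link is good, and a port that is loose in the whole network is good by itself. Thus (C3) holds for all bits. The assignments satisfying (C2) correspond to solutions of $\mathcal N_w$. Apply Lemmas 4.1 and 3.2. ∎

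Conversely, a $\Gamma_1$-formula satisfying (C1) determines cells and placements. A cell is a label together with an $H$-indexed tuple of variables that occurs as the hubs of a window cell with that label. Each constraint is a placement. We must supply pins and side conditions, and prove (U).

### 4.2 Finding $\delta(1,s)$-models for $s\ge2$

**Lemma 4.3.** *Let $s\ge2$. Given a $\Gamma_1$-formula $\psi$, one can in polynomial time either correctly reject it or construct a plain network that has a solution iff $\psi$ has a $\delta(1,s)$-model.*

*Proof.* Goodness does not depend on the bits here. Test (C1) and (C3), and reject if either fails. An anchor or port lies in just one allowed set of its constraint, and that set is full. Hence all petals and arrow sets are good.

Call a hub *closed* in a constraint if it is not in an unused exit or entrance. Every allowed set containing a closed hub is full. So a good set of size $s+1$ containing that hub is itself an allowed set of the constraint.

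*Claim. If a closed hub $z$ of a cell $u$ in $C$ occurs in a constraint $C'$, then it occurs there as the same hub of the same cell.*

The variable $z$ lies in several good petals, so it is not an anchor or port of $C'$. It is therefore a hub of some cell $u'$ in $C'$. Let $T$ be a core of $u'$ containing $z$. Its petals in $C'$ are full allowed sets of $C$. Two distinct full allowed sets share $s$ elements only if they are petals of one core. Thus $T$ is a core of $u$, with at least as many anchors in $C$ as in $C'$.

Conversely, each petal of $T$ in $C$ has a trace of size at least $s$ on $C'$. Allowed sets that are not full have size less than $s$. So this petal is also a petal of $T$ in $C'$.

The two numbers of anchors are therefore equal, and $T$ has the same name in both constraints. This holds for every core of $u'$ containing $z$. Since $s\ge2$, intersecting such cores shows that $u$ and $u'$ agree hub by hub. The claim follows.

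All copies of values are closed. Hence the assignments satisfying (C2) correspond exactly to the solutions of the placed rules.

To prove (U), let $u\to v$ in $C$ and $u\to v'$ in $C'$ have the same direction. The first arrow set contains an exit of $u$ that is closed in $C'$, so it is a full allowed set of $C'$. It has exactly $s-1$ hubs of $u$, so it is not a petal. It must be the second arrow set. The claim, applied to the entrance of $v$, gives $v=v'$. ∎

### 4.3 Finding $\delta(1,1)$-models

A broken link port must be repaired at the end selected by the owner's bit. If both bit values are to remain available, all constraints must agree on both ends. This is the source of (U).

**Lemma 4.4.** *Let $s=1$. Given a $\Gamma_1$-formula $\psi$, one can in polynomial time either correctly reject it or construct a network that has a solution iff $\psi$ has a $\delta$-model.*

*Proof.* Reject if (C1) fails. Call a set of variables *possible* if each of its traces is allowed for some choice of bits. Reject if some petal is not possible, since its anchor cannot be repaired.

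An anchor now lies in exactly one possible pair, a link port in at most two, and a hub in more than two. So a hub of one constraint can occur elsewhere only as a hub or a loose port.

Suppose a variable is a hub with $\mu$ anchors in $C$ and with $\mu'$ anchors in $C'$. No single hub is allowed, so its petals in $C$ are pairs of $C'$ formed with its anchors or ports. Thus $\mu<\mu'+2|H|$. By symmetry $\mu=\mu'$. Hence *a hub has the same name in all its occurrences as a hub*.

*Pins.* Call $\beta\in\{0,1\}$ *feasible* for a cell $u$ if:

- $\{a,z_\beta\}$ is possible for every link $(a;z_0,z_1)$ owned by $u$ in any constraint;
- when $\beta=1$, no copy of $b(u)$ occurs as a loose port.

By Lemma 4.1, a $\delta$-model gives each cell a feasible bit. Reject if a cell has no feasible bit, and pin it if it has exactly one.

Let $a$ be the port of a link owned by an unpinned cell. Both its pairs are possible, which gives the following fact.

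$(*)$ Every occurrence of $a$ is a loose port or the port of a link with the same two ends. If one of these ends is a hub of a constraint $C'$, then $a$ is a port at that hub in $C'$.

*An unpinned cell shares no hub with another cell.* Let $z$ be a hub of an unpinned cell $u$, and also of a cell $u'$ in $C'$. For any other hub $z'$ of $u$, two internal links join $z$ and $z'$. By $(*)$, both ports are at $z$ in $C'$. At least one of them is internal there, and its other end is $z'$. So $z'$ is a hub of $u'$. Since names agree, $u=u'$.

*Property (U).* Let $u\to v$ in $C$ join unpinned cells, and let $u\to v'$ in $C'$ have the same direction. The relevant exit of $u$ has no loose port in $C'$. By $(*)$, the port of the first arrow links this exit to the entrance of $v$ in $C'$ as well. That entrance is not a hub of $u$, so the link is not internal. It is therefore the link of the second arrow. Now $v'$ shares a hub with the unpinned cell $v$, so $v'=v$.

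*Side conditions.* Add $m_\ell(u)=0$ whenever a copy of that mark occurs as a loose port. Add $m_\ell(u)=m_\ell(v)$ whenever distinct cells share a copy of that mark. Such cells are both pinned. Reject if two cells share a copy of their bit but have different pins. The solutions of the resulting network correspond exactly to the assignments that satisfy (C2) and obey the pins.

*Condition (C3).* We show that it does not depend on the unpinned bits. Let $(a;z_0,z_1)$ be owned by an unpinned cell $u$. By $(*)$, every link with port $a$ has these two ends. If both are hubs of $u$, every such link is internal to $u$. Otherwise $z_0$ is an exit of $u$, and every such link belongs to an arrow using that exit. In either case, the owner and the order of the ends are the same in all constraints. Hence $\{a,z_{b(u)}\}$ is good, and $a$ always satisfies (C3).

The pairs of these links are the only sets of size at most two whose goodness can depend on an unpinned bit. They contain only such ports and hubs. A hub satisfies (C3) whenever its anchors do. So (C3) holds for all choices of unpinned bits or for none. Test it with these bits set to 0, and reject if it fails. Lemma 4.1 completes the proof. ∎

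### 4.4 Finding $\delta(r,s)$-models for $r\ge2$

Let $r\ge2$. We arrange that a break is easy to repair unless $r-1$ of its flips are spent on special variables.

Call the existing positions *ordinary*. Add to each relation the following *control* positions, all 0 in every center:

- a set $Y$ of $r-1$ *locks*;
- a set $E$ of $s$ positions;
- for each $e\in E$, $M$ sets of $r$ new positions each, the *keys* of $e$.

The new allowed sets are $\emptyset$ and the following:

- the *tests* $Y\cup A$, where $A$ was allowed before;
- the sets $Q\cup\{e\}$, where $Q$ is a key of $e$;
- the *escapes* $E\cup B$, where $B\cap E=\emptyset$, $|B|\le r$, and $B$ is neither a key nor of the form $Y\cup\{p\}$ with $p$ ordinary.

All have size at most $r+s$. Define the relations and good sets as before, again including $\mathbf0$. Call the resulting language $\Gamma_r$.

**Lemma 4.5.** *An assignment $X$ is a $\delta(r,s)$-model of a $\Gamma_r$-formula iff (C1) and (C2) hold and every set $B$ of at most $r$ variables lies in a good set of size at most $|B|+s$.*

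*Proof.* Sufficiency is clear. For necessity, let $X$ restrict to $\delta_F(c)$ on a constraint, treating $\mathbf0$ as in Lemma 4.1.

At least two keys of each $e\in E$ avoid $F$. Break the variables on such a key $Q$. After the repair, the control positions equal to 1 are exactly $Q\cup\{e\}$. Using both keys, we see that the variable at $e$ occupies no other control position.

If $e\in F$, break $e$ and a position of such a key. No repair exists, since every allowed set meeting that key contains $e$. So $F$ is empty or a test.

If $F$ is a test, break positions in two different keys. The result must be an escape, so all $s$ repairs are spent on $E$ and the locks remain 1. This leaves at least $r+1$ positions outside $E$, which is too many for an escape. Hence $F=\emptyset$.

Now break $Y$ and an anchor. As in Lemma 4.1, the copies of each value carry distinct variables. Since $M>3(r+s)$, a break and repair never change the center, and $c\ne\mathbf0$. Thus the flipped positions always form an allowed set.

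The sets $Q\cup\{e\}$ show that the variable at $e$ occupies no other position at all. If two positions outside $E$ share a variable, break it together with the variables on $r-1$ further key positions. At least $r+1$ positions outside $E$ are then flipped, including a key position. No allowed set permits this. So (C1) holds, and the lemma follows. ∎

**Lemma 4.6.** *The problems $\delta(r,s)$-SAT$(\Gamma_r)$ and $\delta(1,s)$-SAT$(\Gamma_1)$ are polynomial time many-one reducible to each other.*

*Proof.* For a $\Gamma_r$-formula $\psi$, let $\psi^\circ$ be the $\Gamma_1$-formula obtained by deleting the control positions. Call $\psi$ *regular* if:

- (C1) holds and all constraints have the same set $E$;
- each variable is of one kind (ordinary, lock, key, or in $E$) throughout;
- two constraints have the same set of locks whenever they share a lock, or share an ordinary variable that is not a loose port in at least one of them.

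*Suppose $\psi$ has a $\delta(r,s)$-model.* We show that $\psi$ is regular and that $\psi^\circ$ has a $\delta(1,s)$-model.

Let $C,C'$ be constraints with control sets $Y,E$ and $Y',E'$, and choose cores $T,T'$ in them. There are distinct anchors $a$ of $T$ and $a'$ of $T'$ with $a\notin Y'\cup E'\cup T'$ and $a'\notin Y\cup E\cup T$. Take a good set of size at most $s+2$ containing both. If its trace on $C$ were a test, that trace would be $Y\cup T\cup\{a\}$, leaving no room for $a'$. So the trace is an escape, and likewise on $C'$. The size bound gives $E=E'$.

Let $z$ be ordinary in $C$, and take a good set $S\supseteq Y\cup\{z\}$ of size at most $r+s$. Its trace on $C$ is a test, so $S$ misses $E$. Every trace of $S$ is therefore empty or a test. In particular, locks and ordinary variables never occur in keys.

Taking $z$ to be an anchor shows that $Y\cup P$ is good for every petal $P$ of $C$. If a lock of $C$ occurs in $C'$, then $Y'\subseteq Y\cup P$ for all $P$. Two disjoint petals give $Y'=Y$.

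An ordinary variable that is not loose in $C$ lies in a good set $Y\cup A$, with $A$ a full set of $C$. If it occurs in $C'$, then $Y'\subseteq Y\cup A$. So a lock of $C'$ occurs in $C$, and again $Y'=Y$.

Thus $\psi$ is regular. The ordinary variables of the set $S$ above form a good set of $\psi^\circ$ of size at most $s+1$ containing $z$. By Lemma 4.1, $\psi^\circ$ has a $\delta(1,s)$-model.

*Suppose $\psi$ is regular and $\psi^\circ$ has a $\delta(1,s)$-model.* Extend the model by zeros, and consider a break $B$.

1. If $B$ is neither a key nor of the form $Y\cup\{z\}$ with $z$ ordinary in a constraint with locks $Y$, then $B\cup E$ is good.
2. Suppose $B=Y\cup\{z\}$ is of that form and some occurrence of $z$ is not loose. In $\psi^\circ$, the variable $z$ lies in a good petal, arrow set or link pair $A$. By regularity, every constraint meeting $A$ has locks $Y$. So $Y\cup A$ is good.
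3. Otherwise $B$ is a key, or $B=Y\cup\{z\}$ with $z$ loose everywhere. The only allowed sets that depend on the bits are tests formed from link pairs. They have size $r+s$ and contain neither a key variable nor such a $z$. So whether $B$ can be repaired does not depend on the model.

To reduce $\psi$, reject unless it is regular and all breaks of the third kind can be repaired. Both conditions are necessary and can be tested in polynomial time. Otherwise output $\psi^\circ$.

In the other direction, add the same new control variables to every constraint of a $\Gamma_1$-formula. If (C1) fails, both formulas are no-instances. Otherwise the result is regular, and breaks of the third kind lie in the good sets $Q\cup\{e\}$ and $Y\cup\{z\}$. ∎

## 5. Complexity of $\delta(r,s)$-SAT$(\Gamma)$

**Theorem 5.1.** *Let $r,s\ge1$. From a polynomially clocked machine computing a map $w\mapsto\phi_w$ into sparse formulas, one can compute a finite 0-valid language $\Gamma$ with these properties.*

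*(a) The set $\{w:\phi_w\text{ is satisfiable}\}$ is polynomial time many-one reducible to $\delta(r,s)$-SAT$(\Gamma)$.*

*(b) Given a $\Gamma$-formula $\psi$, a polynomial time algorithm either correctly rejects it or lists pairs $(w,\chi)$, with $\chi$ a part of $\phi_w$, such that $\psi$ has a $\delta(r,s)$-model iff every listed $\chi$ is satisfiable.*

*(c) If $s\ge2$, then $\chi=\phi_w$ in every listed pair.*

*Proof.* Take $\Gamma=\Gamma_r$. By Lemma 4.6, it suffices to consider $\delta(1,s)$-SAT$(\Gamma_1)$. Part (a) is Lemma 4.2. Parts (b) and (c) follow from Lemmas 4.3 and 4.4 and Theorem 3.5. ∎

**Theorem 5.2.** *Let $r\ge1$ and $s\ge2$. Every $L\in\mathrm{NP}$ is equivalent to $\delta(r,s)$-SAT$(\Gamma)$ for some finite 0-valid $\Gamma$.*

*Proof.* Let $w\mapsto\phi_w$ reduce $L$ to satisfiability of sparse formulas, and apply Theorem 5.1. Part (a) gives one reduction. For the other, ask whether every listed $w$ belongs to $L$. ∎

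**Theorem 5.3.** *Let $r,s\ge1$. For every hereditary class $\mathcal C$ of sparse formulas, $\mathcal C$-SAT is equivalent to $\delta(r,s)$-SAT$(\Gamma)$ for some finite 0-valid $\Gamma$.*

*Proof.* Let $\phi_w$ be the formula written by $w$ if $w\in\mathcal C$, and $x_1\wedge\neg x_1$ otherwise. Theorem 5.1(a) gives one reduction. For the other, consider a listed pair $(w,\chi)$. If $w\in\mathcal C$, then $\chi$, padded to length $|w|$, is in $\mathcal C$, and one query decides its satisfiability. Otherwise $\chi$ has at most one variable and is decided directly. ∎

**Corollary 5.4.** *Assume P ≠ NP and let $r,s\ge1$. There are infinitely many finite 0-valid languages $\Gamma$ whose problems $\delta(r,s)$-SAT$(\Gamma)$ are pairwise inequivalent, outside P, and not NP-hard even under Turing reductions.*

*Proof.* Let $\mathcal C_0$ be the class of all padded sparse formulas. Restricting a hereditary class to a set $\Lambda$ of lengths as in Theorem 2.1 leaves it hereditary. Repeated use of that theorem gives hereditary classes $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$. Their satisfiability problems lie outside P and form a strictly descending chain under polynomial time Turing reductions. Apply Theorem 5.3 to $\mathcal C_1,\mathcal C_2,\dots$. ∎

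**Corollary 5.5.** *Assume P ≠ NP and let $r,s\ge1$. The set of finite 0-valid $\Gamma$ for which $\delta(r,s)$-SAT$(\Gamma)$ is in P is not recursively enumerable. Neither is the set for which it is NP-complete.*

*Proof.* Given a Turing machine $Z$, let $\mathcal C$ consist of the padded sparse formulas $w$ such that $Z$ halts on empty input within $|w|$ steps. This class is hereditary, and the language $\Gamma$ of Theorem 5.3 is computable from $Z$.

If $Z$ never halts, $\mathcal C$ is empty and $\delta(r,s)$-SAT$(\Gamma)$ is in P. If $Z$ halts, $\mathcal C$ contains all sufficiently long sparse formulas, and the problem is NP-complete by Theorem 5.1(a). So non-halting reduces to tractability.

For the second statement, use the formulas $w$ such that $Z$ has not halted within $|w|$ steps. This class is finite if $Z$ halts and contains every sparse formula otherwise. ∎

**Remark.** Complementing every tuple of every relation preserves the existence of $\delta(r,s)$-models. So all results of this section also hold for 1-valid languages.

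## 6. Future Work

With one repair we obtain all hereditary restrictions of sparse satisfiability, but we do not know whether every problem in NP is obtained. The obstacle is that pinned cells let an input replace $\phi_w$ by one of its parts.

Our results leave room for a dichotomy among Horn languages, where Roy (2006) showed that the unrestricted problem is NP-complete. It would also be useful to know how small the arity of a language of intermediate complexity can be, assuming P ≠ NP.
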